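# Minimax Rates for Personalized Federated Learning through Local Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning adapts a jointly trained model to each client. The kNN-Per method of Marfoq et al. (2022) does so by interpolating the global model with a nearest neighbours rule on the learned representation. Its known guarantee covers two labels and one neighbour, inflates the optimal risk by a constant factor, and is proved for a datastore disjoint from the training data. We prove a bound with leading constant one for any number of labels and neighbours, and we allow the datastore to be the training set. Under the original assumptions, we determine the minimax excess risk up to absolute constants when the VC dimension is at least three times the local sample size, and show that kNN-Per attains it. For fixed smoothness constants, we obtain the rate for every VC dimension under a mild condition on the total sample size. We also show that interpolation can beat both of its components by a polynomial factor, and that the cost of reusing training data is shared among the clients.

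## 1. Introduction

The clients of a federation draw their data from different distributions, so a single model may serve some of them poorly. In kNN-Per (Marfoq et al., 2022), each client stores the representations of its own examples. It then mixes a nearest neighbours vote, with weight $\lambda$, into the prediction of the global model.

For two labels and one neighbour, Theorem 4.1 of Marfoq et al. bounds the expected risk of client $m$ by

$$
(1+\lambda)\mathcal L_m(h_m^*)+O\!\left((1-\lambda)\Big(\delta+\sqrt{\tfrac dn\log\tfrac{en}{d}}\Big)+\lambda\sqrt p\;n_m^{-1/(p+1)}\right). \tag{1}
$$

Here $h_m^*$ is the best hypothesis in a class of VC dimension $d$, and $\delta$ is the label discrepancy between the client and the federation. The local and total sample sizes are $n_m$ and $n$, and $p$ is the dimension of the representation.

This bound leaves three gaps. For fixed $\lambda>0$ it does not converge to the optimal risk, and it comes with no lower bound. It is affine in $\lambda$, so it cannot show that interpolation beats its endpoints. Finally, its proof splits the data, which the algorithm does not do.

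We address the three gaps through a single inequality (Theorem 4.1).

1. **The optimal rate.** Let $\varepsilon=\min\{1,\delta+\sqrt{d/n},\sqrt{d/n_m}\}$, and let $\gamma_1,\gamma_2$ be the smoothness constants of Marfoq et al. We obtain an excess risk of order
$$
\min\left\{\varepsilon,\ \left(\frac{\big(\sqrt p\,(\gamma_1+\gamma_2\varepsilon)\big)^p}{n_m}\right)^{1/(p+2)}\right\}.
$$
For $d\ge3n_m$, no algorithm improves on this by more than an absolute constant, even with access to all the clients' data. For fixed $\gamma_1,\gamma_2$, the rate is optimal for every $d$ as soon as $n\ge n_m^{1+2/p}$.

2. **The benefit of interpolation.** If the global model is suboptimal on a fraction $q$ of the inputs, interpolation multiplies the local rate by $q^{(p+1)/(p+2)}$. This factor is optimal. It is attained exactly by retrieval within cells, and up to a logarithm of $1/q$ by kNN retrieval.

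3. **The cost of data reuse.** If the global model has $B$ bits, storing the training data itself costs $O(\sqrt{\kappa B/n})$ on average over the clients. The factor $\kappa$ equals one for retrieval within cells. For kNN retrieval it is necessarily exponential in $p$ in the worst case.

Sec. 2 reviews earlier work, Sec. 3 describes the algorithm, and Sec. 4 states the bounds. All proofs are in Appendix A.

## 2. Related Work

Our results touch on three lines of research.

### 2.1. Statistical Heterogeneity

Mansour et al. (2020) bounded the risk of a global model through the label discrepancy. Chen et al. (2023) showed that, for strongly convex problems, the better of federated and local training is minimax optimal. Minimax rates for transfer learning are known under other notions of similarity, both for VC classes (Hanneke and Kpotufe, 2019) and for smooth regression functions (Cai and Wei, 2021; Reeve et al., 2021). Their lower bounds do not cover our setting, in which smoothness is measured in a representation that improves with the hypothesis.

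Our main lower bound hides the optimal hypothesis behind a parity function. The orthogonality of parities is familiar from statistical query bounds (Blum et al., 1994). We combine it with the chi-square method for mixtures (Ingster and Suslina, 2003) and with Assouad's method (Tsybakov, 2009).

### 2.2. Nearest Neighbours Augmented Models

The rate $n_m^{-1/(p+2)}$ for Lipschitz problems is classical (Györfi et al., 2002), and Rimanic et al. (2020) studied it over a fixed feature map. We borrow the use of balls of prescribed mass (Chaudhuri and Dasgupta, 2014) and volume arguments for neighbour distances (Biau and Devroye, 2015).

Li and Zhang (2026) and Zhou (2026) obtained minimax rates for correcting a fixed black-box regressor. Zhou's rate is the minimum of the black-box error and the nonparametric rate, under a density bounded above and below. Biau and Boyer (2026) studied gated mixtures of a base model and a kNN retriever.

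The closest work on interpolation is by Fan et al. (2023). For two labels, the decision rule of kNN-Per is their *Transfer Around Boundary* classifier. The idea of charging the source model only for errors near the decision boundary is theirs. Their nonparametric rates assume a strong density condition and independent samples, and are tight up to logarithms of the sample sizes. We allow arbitrary marginals, any number of labels and dependent samples, and we find the rate for arbitrary marginals without logarithms.

### 2.3. Data Reuse

Mutual information bounds are due to Russo and Zou (2016) and Xu and Raginsky (2017), and Bu et al. (2020) split the information across independent samples. Baxter (2000) showed that tasks can share the cost of a representation.

Concentration of the kNN risk through Stone's lemma and bounded differences appears in Devroye et al. (1996, Ch. 11), as does our tie-breaking rule. The link between neighbour counts and kissing numbers is classical (Eppstein et al., 1997), and points that are retrieved unusually often are known as hubs (Radovanović et al., 2010). We use these tools for a representation trained on the datastore.

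## 3. kNN-Per Algorithm

There are $M$ clients with independent datasets. The dataset $\mathcal S_m$ consists of $n_m$ i.i.d. draws from a distribution $\mathcal D_m$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. We write $n=\sum_m n_m$ and $\bar{\mathcal D}=\sum_m\frac{n_m}n\mathcal D_m$. All maps are assumed measurable.

Let $\eta_m(x)$ be the vector of conditional label probabilities. Let $\mathcal L_m(f)$ be the error probability of a possibly randomized classifier $f$, and let $\mathcal L_m^{B}$ be the Bayes risk. With

$$
g_m(x,y)=\max_{y'}\eta_m(x)_{y'}-\eta_m(x)_y\in[0,1],
$$

we have $\mathcal L_m(f)-\mathcal L_m^B=\mathbb E\,g_m(X,f(X))$.

An arbitrary training procedure produces weights $W$. These determine a classifier $h_W:\mathcal X\to\mathcal Y$ and a representation $\phi_W$. Client $m$ stores a subsample $\mathcal S_m''\subseteq\mathcal S_m$ of size $s$, whose indices are fixed in advance. We measure data reuse by the mutual information

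$$
I_m=I(W;\mathcal S_m''),
$$

in nats. It vanishes if the stored examples were not used in training.

The client computes a local estimate $\hat\eta(x)$ in one of two ways. Below, $\mathbf e_y$ is the basis vector of label $y$.

**kNN rule.** Retrieve the $k$ stored examples closest to $\phi_W(x)$ in Euclidean distance. Average their vectors $\mathbf e_{Y_i}$ with weights proportional to $\exp(-a\|\phi_W(x)-\phi_W(X_i)\|)$, where $a\ge0$. The kernel of Marfoq et al. has $a=1$, and $a=0$ gives a plain vote. The query and the stored examples carry fresh independent uniform variables $U,U_i\in[0,1]$, and ties in distance are broken in favour of smaller $|U-U_i|$.

**Cell rule.** Take a finite partition of the representation space, which may depend on $W$. Average $\mathbf e_{Y_i}$ over the stored examples in the cell of $\phi_W(x)$. If there are none, return $\mathbf e_{h_W(x)}$.

In both cases, the predicted label is

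$$
f_{m,\lambda}(x)\in\arg\max_y\big[\lambda\hat\eta(x)+(1-\lambda)\mathbf e_{h_W(x)}\big]_y . \tag{2}
$$

> **Algorithm 1 (kNN-Per)**
> 1. Train $W$.
> 2. At each client $m$, store $(\phi_W(X_i),Y_i)$ for the examples in $\mathcal S_m''$.
> 3. On input $x$, compute $\hat\eta(x)$ and return the label (2).

Marfoq et al. bound a convex loss of the vector inside (2). Their losses equal the 0–1 loss at the vertices of the simplex, so our upper bounds apply to $\mathbf e_{f_{m,\lambda}}$ under each of those losses. Taking the top label is needed for a leading constant of one. Indeed, under the loss $1-v_y$ of a prediction $v$, even the true binary probability $\eta$ has conditional risk $2\eta(1-\eta)$.

## 4. Generalization Bounds

Throughout, $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $p$ or $|\mathcal Y|$.

**Assumption 1 (Bounded representation).** The map $\phi_W$ takes values in $[0,1]^p$.

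**Assumption 2 (Smoothness).** There is a number $\gamma_W\ge0$, which may depend on $W$, such that for all $x,x'$,
$$
\|\eta_m(x)-\eta_m(x')\|_\infty\le\gamma_W\|\phi_W(x)-\phi_W(x')\|.
$$

**Remark 1.** Nothing is assumed about the distribution of the representations, which may have atoms or be singular.

Let $K_p\le3^p-1$ be the kissing number of $\mathbb R^p$. This is the largest number of unit vectors with pairwise angles of at least $60^\circ$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $\lambda\in(0,1]$, and put $\tau=(1-\lambda)/\lambda$. For a fresh input $X$ of client $m$, define*
$$
G(\tau)=\mathbb E\min\{g_m(X,h_W(X)),\,2\tau\}.
$$

*(a) For the kNN rule with $1\le k\le s/2$,*
$$
\mathbb E\mathcal L_m(f_{m,\lambda})-\mathcal L_m^B\le G(\tau)+\frac{64}{\sqrt k}e^{-k\tau^2/256}+\mathbb E\Big[b_W\min\Big\{1,\Big(\frac{2b_W}{\tau}\Big)^{p-1}\Big\}\Big]+16\sqrt{\frac{\kappa I_m}{s}}, \tag{3}
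$$
*where $b_W=4(\gamma_W+a)\sqrt p\,(2k/s)^{1/p}$ and $\kappa=\min\{K_p+2,\,s/(2k)\}$. For $\tau=0$, the minimum in (3) is read as $1$.*

*(b) For the cell rule, suppose that $\tau>0$ and that every cell $A$ satisfies $\gamma_W\operatorname{diam}(A)\le\tau/4$. If $N_W$ cells have positive probability under $\mathcal D_m$, then*
$$
\mathbb E\mathcal L_m(f_{m,\lambda})-\mathcal L_m^B\le G(\tau)+\frac{8\,\mathbb EN_W}{s\tau}+16\sqrt{\frac{I_m}{s}}. \tag{4}
$$

The predictions of the global model enter only through $G(\tau)$, in which each of its mistakes costs at most $2\tau$. The local error terms are nonincreasing in $\tau$.

### 4.1. The Minimax Rate

We now take the setting of Marfoq et al. Labels are binary, and $\mathcal H$ is a class of classifiers of VC dimension at most $d\ge1$. Each $h\in\mathcal H$ has a representation $\phi_h:\mathcal X\to[0,1]^p$, and $h_m^*$ minimizes $\mathcal L_m$ over $\mathcal H$. The label discrepancy satisfies
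$$
\sup_{h\in\mathcal H}|\mathcal L_{\bar{\mathcal D}}(h)-\mathcal L_m(h)|\le\delta .
$$

**Assumption 3 (Marfoq et al., Assumption 4).** The representation $\phi_h$ satisfies Assumption 2 with constant $\gamma_1+\gamma_2(\mathcal L_m(h)-\mathcal L_m(h_m^*))$.

**Remark 2.** The upper bounds need Assumption 3 only for client $m$ and for the trained hypotheses. The instances in our lower bounds satisfy it for every client and every $h\in\mathcal H$.

Fix $p,d,\delta$, the sample sizes, $\gamma_1\ge p^{-1/2}$ and $\gamma_2\ge0$. To avoid rounding, let all sample sizes be multiples of four, with $n_m\ge8$. Define

$$
\mathfrak R=\sup_{\mathcal X,\mathcal H,(\phi_h)}\ \inf_{\hat f}\ \sup_{\mathcal D_1,\dots,\mathcal D_M}\ \big[\mathbb E\mathcal L_m(\hat f)-\mathcal L_m(h_m^*)\big],
$$

where the distributions satisfy the conditions above. The learner $\hat f$ may be improper and randomized. It knows $\mathcal H$, all the representations, the parameters, and all $n$ examples. Put

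$$
\varepsilon_0=\min\Big\{1,\delta+\sqrt{\tfrac dn}\Big\},\qquad
\varepsilon=\min\Big\{\varepsilon_0,\sqrt{\tfrac d{n_m}}\Big\},\qquad
\Gamma=\sqrt p\,(\gamma_1+\gamma_2\varepsilon),
$$
$$
R=\min\big\{\varepsilon,\ (\Gamma^p/n_m)^{1/(p+2)}\big\}.
$$

**Theorem 4.2.**

*(a) We have $\mathfrak R\le CR$. The bound is attained by kNN-Per with sample splitting, suitable $k$ and $\lambda$, and any $a\le\gamma_1$. The base model is the global empirical risk minimizer if $\varepsilon=\varepsilon_0$, and the local one otherwise. If $\log n\le\min\{d,n_m^{1/3}\}$, these choices can be made by validation, without knowing $\delta,\gamma_1,\gamma_2$.*

*(b) If $d\ge3n_m$, then $\mathfrak R\ge cR$.*

*(c) If $d<3n_m$ and $n\ge n_m^{1+2/p}$, then $\mathfrak R\ge c\,\frac{\gamma_1}{\gamma_1+\gamma_2\varepsilon}\,R$.*

Part (b) covers the regime in which a client has too few examples to train the model alone. It shows that the interaction between $\gamma_2$ and the discrepancy cannot be removed. It also shows that, even when $\delta=0$, pooling the data does not replace $n_m$ by $n$ in the nonparametric term.

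The condition in (c) is mild. For $p=1280$ and $n_m=300$, it holds once the other clients together have one percent as many examples as client $m$.

The inequality (1) can also be sharpened for its original predictor. This is useful when $\mathcal L_m(h_m^*)$ is very small.

**Proposition 4.3.** *In the same setting, train the global empirical risk minimizer on half of each dataset, store the other half, and let $k=1$. For every convex loss that equals the 0–1 loss at the vertices, the vector inside (2) has expected risk at most*
$$
(1+\lambda)\mathcal L_m(h_m^*)+C(1-\lambda)\varepsilon_0+C\lambda(\gamma_1+\gamma_2\varepsilon_0)\sqrt p\;n_m^{-1/p}.
$$

### 4.2. The Benefit of Interpolation

The worst case in Theorem 4.2 allows the global model to be slightly wrong on a large set. Interpolation helps when the model is wrong on a small set.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold with $\gamma_W\le\gamma$, where $\Gamma=\gamma\sqrt p\ge1$. Suppose that $I_m=0$ and that $\mathbb P(g_m(X,h_W(X))>0)\le q$ for some $q\in(0,1]$. Put*
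$$
\rho=(\Gamma^p/s)^{1/(p+2)},\qquad Q=\min\{q,\ q^{(p+1)/(p+2)}\rho\}.
$$
*The expected excess risk over $\mathcal L_m^B$ satisfies the following.*

*(a) With tuning that depends on $q$ and $\Gamma$, it is at most $50\,Q$ for the cell rule. It is at most $92\,Q\,(\log\frac eq)^{1/(p+2)}$ for the kNN rule with $a=0$.*

*(b) For every learner that sees $W$ and the datastore, it is at least $Q/68$ on some instance.*

*(c) Let $q\le1/2$. For every rule that uses only $\phi_W$ and the datastore, it is at least $\min\{1,\rho\}/136$ on some instance where $h_W$ has excess risk exactly $q$.*

For example, take $q=\rho\le1/2$. Both $\lambda=0$ and $\lambda=1$ can have excess risk of order $\rho$ on the same instance. An intermediate $\lambda$ achieves order $\rho^{2-1/(p+2)}$, up to a logarithm for the kNN rule.

### 4.3. The Cost of Data Reuse

Some control of the dependence between $W$ and the datastore is necessary. Let $X$ be uniform on $[0,1]$, and let $Y=1$ with probability $0.1$, independently of $X$. Let $\phi_W$ equal $1$ on the stored inputs labelled $0$, and $0$ elsewhere. Then $\gamma_W=0$, yet the risk of the 1-NN rule tends to $0.9$.

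A model of limited size cannot behave in this way for many clients at once.

**Corollary 4.5.** *Suppose that $W$ takes at most $2^B$ values and that every client stores its whole training set. Average the bounds of Theorem 4.1 over the clients with weights $n_m/n$. Then the last term contributes at most $16\sqrt{(K_p+2)B/n}$ in (3), and at most $16\sqrt{B/n}$ in (4).*

For the kNN rule, the exponential dependence on $p$ is unavoidable. In the next result, $K$ can be exponentially large in $p$.

**Proposition 4.6.** *Suppose that $\mathbb R^p$ contains $K\ge80$ unit vectors at pairwise distances greater than $1$. Let $t\in(0,1/4]$, let $k\ge32/t^2$ be a multiple of four, and let $s$ be a multiple of $k(K+16)/4$. There are a binary distribution and a training procedure such that $\gamma_W=0$, $h_W$ is Bayes optimal, and the kNN rule with $a=0$ and any $\tau\le t/2$ satisfies*
$$
\mathbb E\mathcal L_m(f_{m,\lambda})-\mathcal L_m^B\ \ge\ \frac t4\ \ge\ \frac1{83}\sqrt{\frac{KI_m}{s}}.
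$$

## 5. Conclusion

We showed that local memorization is minimax optimal under the assumptions with which it was introduced, whenever the VC dimension is at least three times the local sample size. In particular, those assumptions do not remove the curse of dimensionality. Interpolation gives a further polynomial gain when the errors of the global model are confined to a small set. Retrieval within cells allows the training data to be reused at a cost with no explicit dependence on the dimension.

Two questions remain open when $d<3n_m$: the exact dependence on $\gamma_2$, and the rate when $n<n_m^{1+2/p}$. We have also not shown how to attain the rate of Theorem 4.4 when $q$ is unknown.

## A. Proofs

We drop the index $m$ from $\eta_m$, $g_m$ and $I_m$. The intermediate lemmas are stated and proved in Sec. A.6.

### A.1. Proof of Theorem 4.1

We first bound the error of the local estimate for fixed weights, and then pay for the dependence between the weights and the datastore. Write $\mathrm{err}=\|\hat\eta(X)-\eta(X)\|_\infty$. By Lemma A.1,

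$$
\mathbb E\mathcal L_m(f_{m,\lambda})-\mathcal L_m^B\le G(\tau)+\mathbb E(2\,\mathrm{err}-\tau)_+ . \tag{5}
$$

Set $\kappa=1$ in part (b). In both parts we may assume $\kappa I\le s/4$, since otherwise the claimed bound exceeds one.

**Part (a).**

*Neighbourhoods.* Fix a value of $W$. Call $(\phi_W(X),U)$ the key of an example, let $\mu$ be the law of a fresh key, and put $\mu_0=2k/s$.

A query key $v=(z,u)$ orders the keys $(z',u')$ lexicographically by $(\|z'-z\|,|u'-u|)$. The rank of a key is the $\mu$-mass of the keys strictly before it. Ties have probability zero, so the rank of a fresh key is uniform on $[0,1]$.

Let $B_v$ be the set of keys of rank less than $\mu_0$. It is an initial segment of the order, and $\mu(B_v)=\mu_0$. Its elements lie within distance $r(z)$ of $z$, where $r(z)$ is the smallest radius of a closed ball around $z$ of mass at least $\mu_0$.

*Decomposition.* Let $n_v$ be the number of stored keys in $B_v$, and let $\mathcal N_v$ index the first $\min\{k,n_v\}$ of them. Put $\xi_i=\mathbf e_{Y_i}-\eta(X_i)$ and

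$$
V_v=\Big\|\frac1k\sum_{i\in\mathcal N_v}\xi_i\Big\|_\infty,\qquad T_v=V_v+\Big(1-\frac{n_v}k\Big)_+ .
$$

Each $i\in\mathcal N_v$ is retrieved, with normalized weight at least $e^{-ar(z)}/k$. After this much weight is set aside for each such $i$, the remaining weight is at most $ar(z)+(1-n_v/k)_+$. Since $\|\mathbf e_y-\eta(x)\|_\infty\le1$, Assumption 2 gives, for every datastore,
$$
\mathrm{err}\le T_v+(\gamma_W+a)\,r(z).
$$
Hence the average of $(2\,\mathrm{err}-\tau)_+$ over the query is at most

$$
F+\int\big(2(\gamma_W+a)r(z)-\tau/2\big)_+\,d\mu,\qquad\text{where } F=\int(2T_v-\tau/2)_+\,d\mu(v). \tag{6}
$$

*Bias.* By Lemma A.2(i), the function $2(\gamma_W+a)r$ has $L^p(\mu)$ norm at most $b_W$. For $x\ge0$ and $y>0$ we have $(x-y)_+\le\min\{x,x^p/y^{p-1}\}$. The second term of (6) therefore gives the third term of (3).

*Noise.* Keep $W$ fixed and let the datastore be a fresh sample. Given the inputs and the tie-breaking variables, the $\xi_i$ are independent and centred, with $\mathbb E\|\xi_i\|_2^2\le1$. So $V_v$ has conditional mean at most $k^{-1/2}$. Changing one label changes $V_v$ by at most $1/k$. McDiarmid's inequality and the bound $(t-k^{-1/2})^2\ge t^2/2-1/k$ give
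$$
\mathbb P(V_v>t)\le e^{2-kt^2}\qquad(t\ge0).
$$
The count $n_v$ is binomial with mean $2k$, so $\mathbb P(n_v<k)\le e^{-k/4}$. Thus $\mathbb P((1-n_v/k)_+>t)\le e^{-kt^2/4}$ for all $t\ge0$. Together these give $\mathbb P(2T_v>t)\le9e^{-kt^2/64}$, and so
$$
\mathbb EF\le\int_{\tau/2}^\infty9e^{-kt^2/64}\,dt\le\frac{64}{\sqrt k}e^{-k\tau^2/256}.
$$

*Dependence.* Delete the $i$-th stored example, keeping $k$ and the sets $B_v$ fixed. This changes $T_v$ only if its key $v_i$ lies in $B_v$. If $n_v>k$, at most one summand of $V_v$ is replaced. If $n_v\le k$, each of the two terms of $T_v$ changes by at most $1/k$. In both cases $T_v$ changes by at most $2/k$. So $F$ changes by at most $8H(v_i)/s$, where
$$
H(v')=\mu\{v:v'\in B_v\}/\mu_0 .
$$
Fubini's theorem gives $\int H\,d\mu=1$. Lemma A.2(ii) and the trivial bound $H\le1/\mu_0$ give $H\le\kappa$. The tie-breaking variables are independent of $(W,\mathcal S_m'')$, so adding them to the datastore does not change $I$. Lemma A.3, together with (5) and (6), proves (3).

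**Part (b).** Fix $W$. Consider a cell $A$ of mass $\mu_A>0$ that contains $n_A$ stored examples. Put $\eta_A=\mathbb E[\mathbf e_Y\mid\phi_W(X)\in A]$ and

$$
T_A=\frac1{s\mu_A}\Big\|\sum_{i:\,\phi_W(X_i)\in A}(\mathbf e_{Y_i}-\eta_A)\Big\|_\infty+\Big(1-\frac{n_A}{s\mu_A}\Big)_+ .
$$

For a query in $A$, the number $D=\|\hat\eta-\eta_A\|_\infty$ is at most one. Therefore
$$
D=D\,\frac{n_A}{s\mu_A}+D\Big(1-\frac{n_A}{s\mu_A}\Big)\le T_A .
$$
The condition on diameters gives $\mathrm{err}\le T_A+\tau/4$. So the average of $(2\,\mathrm{err}-\tau)_+$ over the query is at most
$$
F=\sum_A\mu_A(2T_A-\tau/2)_+ .
$$

For a fresh datastore, each term of $T_A$ has second moment at most $1/(s\mu_A)$, so $\mathbb ET_A^2\le4/(s\mu_A)$. Since $(2T-\tau/2)_+\le2T^2/\tau$, we obtain $\mathbb EF\le8N_W/(s\tau)$. Deleting one example, with $s$ fixed in the definition of $T_A$, changes $F$ by at most $4/s$. Lemma A.3 with $H\equiv1$ proves (4). ∎

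### A.2. Proof of Theorem 4.2

**Part (a).** Reserve half of each dataset for training. Client $m$ stores $s=n_m/4$ other examples and keeps the last quarter for validation. Thus $I=0$.

By Lemma A.4, the chosen base model has expected excess risk at most $C\varepsilon$ over $h_m^*$. So $\lambda=0$ achieves $C\varepsilon$. Moreover, Assumption 3 gives $\sqrt p\,\mathbb E(\gamma_W+a)\le C\Gamma$.

Let $\rho=(\Gamma^p/n_m)^{1/(p+2)}$. Since $\Gamma\ge1$, we have $\rho\ge n_m^{-1/3}$. If $\rho^2>1/8$, every classifier has excess risk at most $3\rho$. Otherwise, take $\lambda=1$ and a power of two $k\in(\rho^{-2}/16,\rho^{-2}/8]$. Then $k\le s/2$, and (3) bounds the excess over $\mathcal L_m^B\le\mathcal L_m(h_m^*)$ by
$$
\frac{64}{\sqrt k}+C\Gamma\Big(\frac{8k}{n_m}\Big)^{1/p}\le C\rho .
$$

For validation, take $a=0$. The candidates are the two base models and their kNN rules with $\lambda=1$ and $k\le s/2$ a power of two. There are at most $n$ candidates. By Hoeffding's inequality, with probability at least $1-1/n$, all validation errors are within $\omega=\sqrt{2\log(2n^2)/n_m}$ of the risks.

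Keep the global model unless the best candidate beats it on validation by more than $2\omega$, and in that case output the best candidate. On the event above, the output is no worse than the global model, and its risk exceeds that of any candidate by at most $4\omega$. Its expected excess risk is thus at most
$$
\min\{C\varepsilon_0,\ CR+4\omega\}+1/n .
$$
The condition on $\log n$ gives $\omega\le C\min\{\sqrt{d/n_m},\rho\}$. Since $R=\min\{\varepsilon_0,\sqrt{d/n_m},\rho\}\ge1/n$, the claim follows.

**Part (b).** Set
$$
t=\frac R{136},\qquad\alpha=\frac\varepsilon4,\qquad\beta=\min\Big\{\alpha,\frac14\sqrt{\frac dn}\Big\},\qquad N=\lceil6n_mt^2\rceil\le n_m .
$$
Lemma A.5(i), with $\nu=n_m$ and $\Lambda=\Gamma/8$, gives points $z_1,\dots,z_N\in[0,1/4]^p$ at pairwise distances at least $8t\sqrt p/\Gamma$.

*Hypotheses.* Let $\mathcal X=\{0,\dots,N\}\times\mathbb F_2^d\times\mathbb F_2$, and let $\mathbf 1$ be the all-ones vector of $\mathbb R^p$. For $\theta\in\mathbb F_2^d$, define
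$$
h_\theta(j,u,b)=b+\langle\theta,u\rangle\pmod 2,\qquad
\phi_{h_\theta}(j,u,b)=\begin{cases}\mathbf 1,&j=0,\\ z_j+\tfrac12\theta_j\mathbf 1,&j\ge1.\end{cases}
$$
The class has $2^d$ elements, so its VC dimension is at most $d$.

*Distributions.* Fix $\theta$. Put $\sigma_0=1$ and $t_0=2\alpha-t\in[t,1/2]$. For $1\le j\le N$, put $\sigma_j=\theta_j$ and $t_j=t$.

- At client $m$, the index $J$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,N\}$. The vector $u$ is independent and uniform, and $b=\sigma_J+\langle\theta,u\rangle$. At every input $(j,u,b)$, the label equals $\sigma_j$ with probability $(1+t_j)/2$.
- At every other client, $J=0$, the vector $u$ is uniform, and $b=\langle\theta,u\rangle+\zeta$. Here $\zeta$ is an independent bit that equals $1$ with probability $(1+\beta)/2$. At every input, the label is $1$.

*Discrepancy.* If $\theta'\ne\theta$, then $\langle\theta+\theta',u\rangle$ is a fair bit independent of $(J,Y,\zeta)$. So $h_{\theta'}$ has risk $1/2$ at every client. The classifier $h_\theta$ is Bayes optimal at client $m$, with risk $(1-\alpha)/2$. At the other clients it has risk $(1-\beta)/2$. The discrepancy is therefore at most $(\alpha-\beta)/2\le\delta$.

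*Assumption 3.* The other clients have constant label probabilities, so only client $m$ needs checking. Each $\phi_{h_{\theta'}}$ takes values in the three sets $[0,1/4]^p$, $[1/2,3/4]^p$ and $\{\mathbf 1\}$, which are at least $\sqrt p/4$ apart. The oscillation of $\eta$ is at most $\alpha\le1/4\le\gamma_1\sqrt p/4$. This settles pairs of inputs mapped to different sets.

Now take two inputs mapped to the same set. If they share the index $j$, or if $\theta'=\theta$, their values of $\eta$ agree. Otherwise the values differ by at most $t$, and the representations are at least $8t\sqrt p/\Gamma$ apart. In that case $h_{\theta'}$ has excess risk $\alpha/2$. The permitted Lipschitz constant is then $\gamma_1+\gamma_2\varepsilon/8\ge\Gamma/(8\sqrt p)$, which suffices.

*The parity bits reveal almost nothing.* Draw $\theta$ uniformly. Add to the data a test input from client $m$, conditioned on $J\ge1$. Let $P_\sigma$ be the joint law of the data and the test input given $\sigma=(\sigma_1,\dots,\sigma_N)$. Let $P^0_\sigma$ be the law obtained by replacing every bit $b$ with a fresh fair bit.

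For a given $\theta$ extending $\sigma$, the likelihood ratio with respect to $P^0_\sigma$ is
$$
\ell_\theta=\prod_{i=1}^{n+1}\Big(1+\beta_i(-1)^{b_i+\langle\theta,u_i\rangle+\sigma_{J_i}}\Big).
$$
Here $\beta_i=1$ for the $n_m+1$ inputs of client $m$, and $\beta_i=\beta$ otherwise. For two extensions $\theta,\theta'$ of $\sigma$,
$$
\mathbb E_{P^0_\sigma}[\ell_\theta\ell_{\theta'}]=\prod_i\big(1+\beta_i^2\,\mathbb 1\{\theta=\theta'\}\big).
$$
There are $2^{d-N}$ extensions. Using $N\le n_m$, $n\beta^2\le d/16$, $d\ge3n_m$ and $n_m\ge8$, we get
$$
\chi^2(P_\sigma\|P^0_\sigma)\le2^{N-d}\,2^{n_m+1}e^{n\beta^2}\le2^{2n_m+1-0.9d}\le\tfrac1{16}.
$$
So the total variation distance between $P_\sigma$ and $P^0_\sigma$ is at most $1/8$.

*Conclusion.* Under $P^0_\sigma$, the test input is independent of $\sigma$ and of the data. The data depend on $\sigma$ only through the pairs $(J,Y)$ of client $m$. By Lemma A.5(ii), any learner mispredicts $\sigma_J$ at the test input with probability at least $1/4$, on average over $\sigma$. Under $P_\sigma$ this probability is therefore at least $1/8$.

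The event $J\ge1$ has probability $1/2$, and each such mistake costs $t$. Inputs with $J=0$ contribute a nonnegative excess. Hence $\mathfrak R\ge t/16$.

**Part (c).** Put $\Lambda=\gamma_1\sqrt p\ge1$ and
$$
t=\frac1{34}\min\big\{\varepsilon,(\Lambda^p/n_m)^{1/(p+2)}\big\}\ge\frac{\Lambda R}{34\,\Gamma}.
$$
Let $\nu=n_m$ if $t\le\delta$, and $\nu=n$ otherwise. In the second case, $34t\le\delta+\sqrt{d/n}$ gives
$$
33t\le\sqrt{d/n}\le\sqrt{3n_m/n}\le\sqrt3\,n^{-1/(p+2)}.
$$
In both cases, therefore, $t\le\frac1{17}(\Lambda^p/\nu)^{1/(p+2)}$ and $N=\lceil6\nu t^2\rceil\le d$.

Let $\mathcal X=\{1,\dots,N\}$, and let $\mathcal H$ contain all labelings of $\mathcal X$. For every $h$, let $\phi_h(j)=z_j$, with the points of Lemma A.5(i). Inputs are uniform at every client. At client $m$, the label of $j$ equals $\sigma_j$ with probability $(1+t)/2$. The other clients have fair labels if $t\le\delta$, and have distribution $\mathcal D_m$ otherwise.

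The discrepancy is at most $\delta$, and all label probabilities are $\gamma_1$-Lipschitz in the representation. Lemma A.5(ii) gives $\mathfrak R\ge t/4$. ∎

### A.3. Proof of Proposition 4.3

Let $\eta$ and $\eta'$ be the probabilities of label $1$ at the query and at its nearest neighbour. The conditional error of the 1-NN rule is
$$
\eta(1-\eta')+\eta'(1-\eta)\le2\min\{\eta,1-\eta\}+|\eta-\eta'| .
$$
By the quantile transform, the distance from $z$ to its nearest neighbour has the law of the radius $r(z)$ at a random mass level $\mu_0$. This level is the minimum of $s=n_m/2$ independent uniform variables. Lemma A.2(i) and Jensen's inequality bound the mean distance, for every $W$, by $2\sqrt p\,(s+1)^{-1/p}$.

The 1-NN risk is therefore at most $2\mathcal L_m(h_m^*)+2\sqrt p\,s^{-1/p}\,\mathbb E\gamma_W$. Convexity of the loss, Assumption 3 and Lemma A.4 finish the proof. ∎

### A.4. Proof of Theorem 4.4

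**Part (a).** We have $G(\tau)\le2q\tau$. The choice $\lambda=0$ has excess risk at most $q$. This covers the case $Q=q$. It also covers the cases in which the values of $\tau$ below exceed one, since then $q\le q\tau$. So assume $\tau\le1$.

For the cell rule, take $\tau=((5\Gamma)^p/(sq))^{1/(p+2)}$ and a grid with $\lceil4\Gamma/\tau\rceil\le5\Gamma/\tau$ cells per axis. The right side of (4) is at most
$$
2q\tau+\frac{8(5\Gamma)^p}{s\tau^{p+1}}=10q\tau\le50\,q^{(p+1)/(p+2)}\rho .
$$

For the kNN rule, put $\ell=\log(e/q)$ and take
$$
\tau=\Big(\frac{514\,\ell\,(8\Gamma)^p}{sq}\Big)^{1/(p+2)},\qquad k=\Big\lceil\frac{256\,\ell}{\tau^2}\Big\rceil .
$$
Then $k\le257\ell/\tau^2=\frac{sq}2\big(\frac\tau{8\Gamma}\big)^p\le s/2$. The second term of (3) is at most $4q\tau/e$. The third is at most $(8\Gamma)^pk\tau^{1-p}/s\le q\tau/2$. The total is at most $4q\tau\le92\,\ell^{1/(p+2)}q^{(p+1)/(p+2)}\rho$.

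**Part (b).** Apply Lemma A.5 with $\Lambda=\Gamma$, $\nu=sq$ and $t=Q/(17q)$. Spread mass $q$ uniformly over inputs $1,\dots,N$. Input $j$ is represented by $z_j$, and its label equals $\sigma_j$ with probability $(1+t)/2$. Put the remaining mass on an input represented by $\mathbf 1$, whose label is always $1$. Let $h_W\equiv1$.

Between $z_j$ and $z_{j'}$, the label probabilities differ by at most $t\le\gamma\|z_j-z_{j'}\|$. Between $z_j$ and $\mathbf 1$, they differ by at most $3/4\le\gamma\|z_j-\mathbf 1\|$. So the assumptions hold. By Lemma A.5(ii), the excess risk averaged over $\sigma$ is at least $qt/4=Q/68$.

**Part (c).** Use the same construction with $\nu=s$, $t=\min\{1,\rho\}/17$, and mass $1/2$ on the inputs $1,\dots,N$. Let $h_W(j)=\sigma_j$. Add two inputs represented by $\mathbf 1$, both with label $1$. The first has mass $q$ and $h_W=0$. The second has mass $1/2-q$ and $h_W=1$.

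For every $\sigma$, the excess risk of $h_W$ is $q$. The representation does not depend on $\sigma$. So by Lemma A.5(ii), a rule that ignores $h_W$ has average excess risk at least $t/8$. ∎

### A.5. Proofs of Corollary 4.5 and Proposition 4.6

**Corollary 4.5.** The datasets are independent, so
$$
\sum_mI(W;\mathcal S_m)\le I(W;\mathcal S_1,\dots,\mathcal S_M)\le B\log2 .
$$
The Cauchy–Schwarz inequality then gives $\sum_m\frac{n_m}n\sqrt{I_m/n_m}\le\sqrt{B/n}$. ∎

**Proposition 4.6.** Write the labels as $\pm1$. Let $X$ be uniform on a set of $100(s+1)^2$ points, and let $Y$ be independent of $X$ with mean $t$. Let $h_W\equiv+1$. Predicting $-1$ costs an excess of $t$.

*Sites.* Choose $4s/(k(K+16))$ distinct interior points of the cube, called hubs. Around each hub, place $K$ spokes in the given directions, at a common distance. If this distance is small enough, the unique nearest other site to each spoke is its hub.

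Let $\nu$ give mass $4k/s$ to each hub and $k/(4s)$ to each spoke. The hubs have total mass $\psi=16/(K+16)\le1/6$. Define a law $\tilde P$ for a pair $(Z,Y)$ by $Z\sim\nu$ and
$$
\mathbb E[Y\mid Z]=-4t\ \text{ at hubs},\qquad\mathbb E[Y\mid Z]=t\,\frac{1+4\psi}{1-\psi}\le2t\ \text{ at spokes}.
$$
Under $\tilde P$, the label has mean $t$, and $\operatorname{Var}(\mathbb E[Y\mid Z])=400t^2/K$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$
I_{\tilde P}(Z;Y)\le\frac{400t^2}{K(1-t^2)}\le\frac{427t^2}K .
$$

*Training.* Let $W=\phi_W$, with values drawn independently given the datastore. For a stored input, draw its value from $\tilde P(\cdot\mid Y=y)$, where $y$ is the label at its first occurrence. For every other input, draw its value from $\nu$. Then
$$
I\le\mathbb E\,\mathrm{KL}\big(P_{W\mid\mathcal S_m''}\,\big\|\,\nu^{\otimes\mathcal X}\big)\le s\,I_{\tilde P}(Z;Y)\le427st^2/K,
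$$
which gives the second inequality of the proposition.

*Risk.* With probability at least $0.99$, the stored inputs and the query are all distinct. Given this event, the stored pairs are i.i.d. from $\tilde P$, and the representation of the query is an independent draw from $\nu$.

The query falls on a hub with probability at most $1/6$. If it falls on a spoke, that spoke holds more than $k/2$ stored points with probability at most $1/2$, by Markov's inequality. Its hub holds fewer than $k$ points with probability at most $e^{-9k/8}$, by Chernoff's bound.

Outside these events, at least half of the neighbours come from the hub and the rest from the spoke. Given the keys, their average label has mean at most $-t$. By Hoeffding's inequality, it is below $-t/2$ except with probability $e^{-kt^2/8}\le e^{-4}$. When it is below $-t/2$, the rule (2) predicts $-1$. The exceptional probabilities sum to less than $3/4$, so the excess risk is at least $t/4$. ∎

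### A.6. Intermediate Lemmas

**Lemma A.1.** *For every $x$, with $\mathrm{err}=\|\hat\eta(x)-\eta(x)\|_\infty$,*
$$
g(x,f_{m,\lambda}(x))\le\min\{g(x,h_W(x)),2\tau\}+(2\,\mathrm{err}-\tau)_+ .
$$

*Proof.* Suppress $x$, and write $f$ and $h$ for the two predicted labels. The label $f$ maximizes $\hat\eta_y+\tau\mathbb 1\{y=h\}$.

If $f=h$, comparison with a Bayes label gives $g(h)\le\tau+2\,\mathrm{err}$. Hence $(g(h)-2\tau)_+\le(2\,\mathrm{err}-\tau)_+$, which is the claim.

If $f\ne h$, comparison with $h$ gives $g(f)\le g(h)+2\,\mathrm{err}-\tau$. Comparison with a Bayes label gives $g(f)\le2\,\mathrm{err}$. So $g(f)\le\min\{g(h),\tau\}+2\,\mathrm{err}-\tau$. ∎

**Lemma A.2.** *In the notation of Sec. A.1, for any mass level $\mu_0\in(0,1]$:*

*(i) $\int r(z)^p\,d\mu\le(2\sqrt p)^p\mu_0$;*

*(ii) $\mu\{v:v'\in B_v\}\le(K_p+2)\mu_0$ for every key $v'$.*

*Proof.* We also write $\mu$ for the law of the representation.

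(i) The open ball of radius $r(z)$ around $z$ has mass at most $\mu_0$. For $y\in[0,1]^p$, let $A_y=\{z:\|z-y\|<r(z)/2\}$. If $z\in A_y$, the closed ball of radius $\|z-y\|$ around $y$ lies in that open ball. Thus $A_y$ is covered by concentric balls, each of mass at most $\mu_0$, and so $\mu(A_y)\le\mu_0$.

For fixed $z$, the set $\{y\in[0,1]^p:\|y-z\|<r(z)/2\}$ contains, up to a null set, the cube shrunk towards $z$ by the factor $r(z)/(2\sqrt p)\le1$. Its volume is therefore at least $(r(z)/(2\sqrt p))^p$. Integrating $\mu(A_y)\le\mu_0$ over $y$ proves (i).

(ii) Write $v'=(z',u')$. First consider queries with $z\ne z'$. If $v'\in B_v$, the open ball $O_z$ of radius $\|z-z'\|$ around $z$ has mass less than $\mu_0$.

Let $E$ be any compact set of points $z\neq z'$ with $\mu(O_z)<\mu_0$. Choose $z_1\in E$ farthest from $z'$, remove $O_{z_1}$ from $E$, and repeat. For $i<j$,
$$
\|z_i-z_j\|\ge\|z_i-z'\|\ge\|z_j-z'\|,
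$$
so $z_i$ and $z_j$ subtend an angle of at least $60^\circ$ at $z'$. The process therefore exhausts $E$ within $K_p$ steps, and $\mu(E)\le K_p\mu_0$. By inner regularity, these queries have total mass at most $K_p\mu_0$.

Next consider queries $(z',u)$, and suppose that $z'$ is an atom of mass $w>0$. The rank of $v'$ is at least $w|u-u'|$. So $v'\in B_v$ forces $|u-u'|<\mu_0/w$, and these queries have mass at most $2\mu_0$. ∎

**Lemma A.3.** *Let $S=(\omega_1,\dots,\omega_s)$ be i.i.d., let $I=I(W;S)$, and let $F(w,S)$ be bounded. Suppose that for every $w$ and $i$ there is a function $F^{(i)}$, not depending on $\omega_i$, with*
$$
|F-F^{(i)}|\le8H_w(\omega_i)/s,\qquad0\le H_w\le\kappa,\qquad\mathbb EH_w(\omega_1)=1 .
$$
*Let $\bar F(w)=\mathbb EF(w,S)$. If $\kappa I\le s/4$, then*
$$
\mathbb EF(W,S)\le\mathbb E\bar F(W)+16\sqrt{\kappa I/s}.
$$

*Proof.* The case $I=0$ is immediate. Otherwise fix $w$, and let $\mathbb E_i$ denote expectation given $\omega_1,\dots,\omega_i$. Since $\mathbb E_iF^{(i)}=\mathbb E_{i-1}F^{(i)}$, the martingale differences of $F$ are
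$$
D_i=A_i-\mathbb E_{i-1}A_i,\qquad A_i=\mathbb E_i[F-F^{(i)}].
$$
We have $|A_i|\le8H_w(\omega_i)/s$. Hence $|D_i|\le16\kappa/s$ and $\mathbb E_{i-1}D_i^2\le64\kappa/s^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\log\mathbb Ee^{\theta(F(w,S)-\bar F(w))}\le64\kappa\theta^2/s\qquad\text{for }0<\theta\le s/(16\kappa).
$$

The Donsker–Varadhan inequality states that $\mathbb E_P\Phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Phi$ for bounded $\Phi$. Apply it to the joint law of $(W,S)$ and the product of its marginals. This gives
$$
\mathbb E[F(W,S)-\bar F(W)]\le I/\theta+64\kappa\theta/s .
$$
Take $\theta=\sqrt{Is/(64\kappa)}$, which is admissible because $\kappa I\le s/4$. ∎

**Lemma A.4.** *The empirical risk minimizer on the union of the first halves of the datasets has expected excess risk at most $2\delta+C\sqrt{d/n}$ over $h_m^*$. The minimizer on the first half of $\mathcal S_m$ has expected excess risk at most $C\sqrt{d/n_m}$.*

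*Proof.* This is the argument of Marfoq et al. (2022, Lemma A.1), with chaining in place of Sauer's lemma. Let $\hat{\mathcal L}$ be the pooled empirical risk. It is an average of $n/2$ independent terms, and its mean is $\mathcal L_{\bar{\mathcal D}}$. The excess risk is at most $2\delta+2\sup_h|\hat{\mathcal L}(h)-\mathcal L_{\bar{\mathcal D}}(h)|$.

On any $N$ fixed points, a class of binary functions of VC dimension at most $d$ has Rademacher average at most $C\sqrt{d/N}$ (Vershynin, 2018, Sec. 8.3). Symmetrization needs only independence, so the expected supremum is at most $C\sqrt{d/n}$. The second claim is the case of a single client. ∎

**Lemma A.5.** *Let $\Lambda,\nu>0$, let $0<t\le\min\{\frac12,\frac1{17}(\Lambda^p/\nu)^{1/(p+2)}\}$, and let $N=\lceil6\nu t^2\rceil$.*

*(i) The cube $[0,1/4]^p$ contains $N$ points at pairwise distances at least $t\sqrt p/\Lambda$.*

*(ii) Let $\sigma$ be uniform on $\{0,1\}^N$, and let the observations be independent given $\sigma$. With a fixed probability $w_i$, the $i$-th observation is a pair $(J,Y)$ with $J$ uniform on $\{1,\dots,N\}$ and $\mathbb P(Y=\sigma_J\mid J)=(1+t)/2$. Otherwise its law does not depend on $\sigma$. If $\sum_iw_i\le\nu$, then every estimator of any $\sigma_j$ errs with probability at least $1/4$.*

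*Proof.* (i) Let $r=t\sqrt p/\Lambda$. The balls of radius $r$ around a maximal $r$-separated set cover the cube. The unit ball has volume at most $(2\pi e/p)^{p/2}$, and $4\sqrt{2\pi e}<17$. So the set has at least $(\Lambda/(17t))^p\ge6\nu t^2$ points.

(ii) By convexity and additivity, the Kullback–Leibler divergence between the laws of the data for two vectors $\sigma$ that differ only at $j$ is at most
$$
\frac\nu N\,t\log\frac{1+t}{1-t}\le\frac{3\nu t^2}N\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Every test between them thus has average error at least $1/4$. Averaging over the other coordinates of $\sigma$ completes the proof. ∎
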